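# A Short Proof of Graph Recovery for Sparse Conditional Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Kolar (2014) estimate the graph of a conditional precision matrix $\Omega(z)$ by applying a group penalty to a kernel-smoothed Gaussian likelihood. Their main theorem asserts exact recovery under an irrepresentable condition imposed at each $z$ separately. We show that this statement is false, and we give a short proof of a corrected one. The correction involves two quantities: a group irrepresentability constant $\gamma$, and the ratio $B$ between the peak and the quadratic mean of an edge function. When $B$ is bounded and $\gamma$ is bounded below one, we obtain the original conclusion for the original estimator, with the same sample size, signal strength and error probability. Counterexamples show that neither condition can be omitted. The proof consists of one exponential moment bound and one fixed point argument.

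## 1 Introduction

The zeros of a Gaussian precision matrix describe conditional independence. When the distribution of $X\in\mathbb R^p$ depends on a scalar $Z$, the precision matrix becomes a function $\Omega(z)$, and one wants to know which of its entries vanish identically. Wang and Kolar (2014), hereafter WK, smooth the sample covariance in $z$ and penalize each off-diagonal function as a group. Their Theorem 3 states that this recovers a graph of maximum degree $d$ with probability $1-\mathcal O(p^{-1})$, provided that $n\gtrsim d^{5/2}(\log p)^{5/4}$ and that every edge has quadratic mean $\gtrsim n^{-2/5}\sqrt{\log p}$.

That theorem cannot be proved as stated. It fails even for a fixed graph with strong edges, padded with isolated vertices (Proposition 3). We prove its conclusion, with no loss in any rate, under two further conditions, and we show that it fails if either one is removed.

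Our argument draws on three lines of work: (i) support recovery for the graphical lasso, (ii) consistency of the group lasso, and (iii) recentred kernel smoothing. From the first we take, as WK do, the construction of a candidate solution by Brouwer's theorem, followed by a check of dual feasibility (Wainwright, 2009; Ravikumar et al., 2011). From the second we take the form of the irrepresentable condition: $\gamma$ is the analogue of the quantity in conditions (4) and (5) of Bach (2008). From the third we take the idea of viewing a local constant smoother as an estimate at the centre of mass of its weights (Müller and Song, 1993; Mammen and Marron, 1997). We use this idea only in the analysis. The graphs in our counterexamples are relatives of the four-vertex example of Meinshausen (2008). We know of no other proof or correction of WK's theorem.

The main simplification concerns the covariance deviation bound, which is the longest part of WK's proof. Since $\Omega(t)$ is supported on the true graph for every $t$, we may compare the smoothed covariance at a design point with the true covariance at any point we like. Choosing the centre of mass removes the boundary bias. Given the design, the remaining error is a Gaussian quadratic form, and one application of Markov's inequality controls it. No covering of $[0,1]$, expansion of a random ratio or uniform theorem on density estimation is needed. On the deterministic side, one lemma replaces WK's Lemmas 1, 9, 10 and 11, and it also gives a converse.

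### 1.1 Notation

We write $\|A\|_\infty$ for the largest absolute entry of $A$, $\|A\|_{\infty,\infty}$ for its largest absolute row sum, and $\|A\|_{\rm op}$, $\|A\|_F$ for its spectral and Frobenius norms. We often use
$$\|A_1A_2A_3\|_\infty\le\|A_1\|_{\infty,\infty}\|A_2\|_\infty\|A_3^T\|_{\infty,\infty}.$$
For a set $S$ of index pairs, $A_S$ is the vector of the corresponding entries.

For $a\in\mathbb R^n$, let $\|a\|_n=(n^{-1}\sum_i a_i^2)^{1/2}$. For matrices $A_1,\dots,A_n$ and a pair $s$, $\|A_s\|_n$ is the norm of $(A_{i,s})_i$. For a function $g$, $\|g\|_n$ is the norm of its values at the design points $z^i$, and $g(t)=(g(t_i))_i$ for $t\in[0,1]^n$. An empty maximum is $0$ and an empty minimum is $\infty$. The constants $c,C$, and those implied by $\mathcal O(\cdot)$, depend only on the constants in A1–A5 below and in $h\asymp n^{-1/5}$.

## 2 Methodology

### 2.1 Preliminaries

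We observe independent pairs $(x^i,z^i)\in\mathbb R^p\times[0,1]$, $i\in[n]$, where $p\ge2$ and
$$z^i\sim f,\qquad x^i\mid z^i\sim\mathcal N(0,\Sigma^*(z^i)).\tag{1}$$
Put $\Omega^*=(\Sigma^*)^{-1}$ and $S=\{(u,v):\Omega^*_{uv}\not\equiv0\}$. This set contains the diagonal, and we call its other members edges. Let $d$ be the maximum degree, with $d=1$ for the empty graph. Define
$$\overline\Omega_{\min}=\min_{\text{edges }s}\|\Omega^*_s\|_n,\qquad \delta=n^{-2/5}\sqrt{\log p}.$$

### 2.2 Estimation Procedure

Let $K_{ij}=K((z^j-z^i)/h)$ and $P_{ij}=K_{ij}/\sum_kK_{ik}$. The smoothed means and covariances are
$$\widehat m_j=\sum_kP_{jk}x^k,\qquad \widehat\Sigma_i=\sum_jP_{ij}(x^j-\widehat m_j)(x^j-\widehat m_j)^T.$$
With $\tau=\lambda/\sqrt n$, WK's estimator with penalty parameter $\lambda$ minimizes
$$\frac1n\sum_i\Big(\operatorname{tr}(\widehat\Sigma_i\Theta_i)-\log\det\Theta_i\Big)+\tau\sum_{u\ne v}\|\Theta_{uv}\|_n\tag{2}$$
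over $\Theta_1,\dots,\Theta_n\succ0$. The set $\widehat S$ is the union of the supports of the minimizing matrices.

The objective is strictly convex. A family $(\Theta_i)$ is its minimizer if and only if the residuals $G_i=\Theta_i^{-1}-\widehat\Sigma_i$ have zero diagonal and, for each off-diagonal pair $s$,
$$G_{i,s}=\tau\,\frac{\Theta_{i,s}}{\|\Theta_s\|_n}\ \text{ for all } i\quad\text{if }\|\Theta_s\|_n>0,\qquad\quad \|G_s\|_n\le\tau\quad\text{otherwise}.\tag{3}$$
The same conditions, imposed only on $S$, characterize the unique minimizer among families supported on $S$.

## 3 Consistent Graph Identification

We first recall WK's assumptions.

**A1 (Distribution).** Model (1) holds, $f\ge C_f>0$ on $[0,1]$, and $f'$ is $C_d$-Lipschitz. In particular, $f$ and $f'$ are bounded.

**A2 (Kernel).** $K$ is a bounded symmetric density that vanishes outside $[-1,1]$ and is Lipschitz on that interval.

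**A3 (Covariance).** For all $z$, $\|\Sigma^*(z)\|_{\infty,\infty}\le C_\infty$ and the eigenvalues of $\Sigma^*(z)$ lie in $[\Lambda_\infty^{-1},\Lambda_\infty]$.

**A4 (Smoothness).** The first two derivatives of each entry of $\Sigma^*$ are bounded by $C_\Sigma$.

**A5 (Irrepresentable Condition).** Let $\mathcal I=\Sigma^*\otimes\Sigma^*$ and $M=\mathcal I_{S^cS}(\mathcal I_{SS})^{-1}$. There are $\alpha\in(0,1]$ and $C_{\mathcal I}$ such that, for all $z$,
$$\|M(z)\|_{\infty,\infty}\le1-\alpha,\qquad\|\mathcal I_{SS}(z)^{-1}\|_{\infty,\infty}\le C_{\mathcal I}.$$

WK print the last bound without the inverse. We treat this as a misprint, since the printed bound follows from A3 and their Lemma 10 uses the inverse. Our counterexamples satisfy both versions.

The subgradient of the lasso penalty has entries in $[-1,1]$. The subgradient of the group penalty is bounded only in quadratic mean, and A5 does not account for this. At the truth, the subgradient is
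$$U_s(z)=\Omega^*_s(z)/\|\Omega^*_s\|_n\quad\text{for edges }s.$$
Set the other entries of $U$ to zero, write $MU$ for $z\mapsto M(z)U_S(z)$, and define
$$B=\max\Big\{1,\ \sup_z\|U(z)\|_\infty\Big\},\qquad\gamma=\max_{e\in S^c}\|(MU)_e\|_n.$$
Like $\overline\Omega_{\min}$, these quantities depend on the design.

**Theorem 1.** *Assume A1–A5 and $h\asymp n^{-1/5}$. There is a constant $C_0$ such that the following holds with probability at least $1-7/p$. Whenever*
$$\tau\ge C_0\delta\qquad\text{and}\qquad B^2\Big(d\tau+\frac{\tau}{\overline\Omega_{\min}}+n^{-1/10}\Big)\le\frac1{C_0},\tag{4}$$
*we have $\widehat S=S$ if $\gamma\le1-\alpha$, and $\widehat S\ne S$ if $\gamma\ge1+\alpha$.*

Appendix A.1 contains the proof. To obtain WK's statement, we add one assumption.

**A6 (Group Condition).** $\gamma\le1-\alpha$, and $B\le C_B$ for a constant $C_B$.

If $\Omega^*$ is constant, then A6 follows from A5. In general, the triangle inequality gives $\gamma\le\max_e\sum_s\sup_z|M_{es}(z)|$. The first part of A6 therefore holds if the supremum over $z$ in A5 can be taken inside the row sum. The second part allows edges to be weak, to change sign and to vanish on intervals. It excludes edges concentrated on a vanishing fraction of the design.

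**Corollary 2.** *Assume A1–A6. Let $h\asymp n^{-1/5}$ and $\lambda\asymp n^{1/10}\sqrt{\log p}$, with $\lambda\ge C_0n^{1/10}\sqrt{\log p}$. There are constants $C_1,C_2$ such that, if*
$$\overline\Omega_{\min}\ge C_1n^{-2/5}\sqrt{\log p}\qquad\text{and}\qquad n\ge C_2d^{5/2}(\log p)^{5/4},$$
*then $\operatorname{pr}(\widehat S=S)=1-\mathcal O(p^{-1})$. It suffices that the conditions involving the design hold with probability $1-\mathcal O(p^{-1})$.*

Indeed, $\tau\asymp\delta$, $\delta/\overline\Omega_{\min}\le1/C_1$, $d\delta\le C_2^{-2/5}$ and $n\ge C_2(\log2)^{5/4}$. So (4) holds once $C_1$ and $C_2$ are large. A large constant in $\lambda$ is also needed in WK's Lemma 11.

The next result shows that neither part of A6 can be dropped, whatever the constants in the tuning parameters.

**Proposition 3.** *Let $p=n$. Fix any kernel satisfying A2 and any sequences $h\asymp n^{-1/5}$ and $\lambda\asymp n^{1/10}\sqrt{\log p}$. In each of the following cases there is a sequence of models that satisfies A1–A5 and has $\operatorname{pr}(\widehat S=S)\to0$:*

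*(a) $d$, $B$ and $1/\overline\Omega_{\min}$ are bounded;*

*(b) $d\delta\to0$ and, in probability, $\overline\Omega_{\min}/\delta\to\infty$ and $\gamma\to0$.*

Either case contradicts Theorem 3 of WK. The constructions are in Appendix A.2.

**Remark 4.** WK work with the matrix $\mathcal H^n(A)=(\|A_{uv}\|_n)_{uv}$. Parts (a), (c) and (d) of their Lemma 1 fail already for $n=2$. If $A_1=I_2$ and $A_2$ is the other $2\times2$ permutation matrix, then $\|\mathcal H^n(A)\|_{\infty,\infty}=\sqrt2$, contrary to (a). The scalar sequence $a=(1,0)$ has $\|a^2\|_n>\|a\|_n^2$, contrary to (c) and (d). Their Remark 2 uses that lemma to bound the row sums of $\mathcal H^n(\Sigma^*)$, $\mathcal H^n(M)$ and $\mathcal H^n(\mathcal I_{SS})$. Assuming those bounds outright would not repair the theorem, because both of our examples satisfy them with probability tending to one.

## 4 Discussion

The rates announced by WK are attained by their estimator, including its estimated mean and its uncorrected boundary. For bounded $B$, recovery in the regime (4) is decided, up to an arbitrarily small fixed margin, by whether $\gamma$ lies below or above one. Theorem 1 also allows $B$ to grow. Proposition 3(b) shows that some dependence on $B$ is unavoidable, but we do not claim that the factor $B^2$ is optimal. We have not examined WK's confidence intervals.

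## A Proofs

### A.1 Proof of Theorem 1

The proof has three steps.

**Step 1:** Find points $t_i$, mostly equal to $z^i$, such that $\widehat\Sigma_i$ is close to $\Sigma^*(t_i)$ (Lemma 5).

**Step 2:** Solve the optimality conditions on $S$ (Lemma 6).

**Step 3:** Show that the largest residual norm outside $S$ is close to $\gamma\tau$.

We use Brouwer's fixed point theorem and the following form of Bernstein's inequality. A sum of independent variables, each bounded by $b$ in absolute value and with total variance at most $v$, lies within $\sqrt{2v\ell}+2b\ell$ of its mean with probability at least $1-2e^{-\ell}$.

**Lemma 5.** *Assume A1–A4 and $h\asymp n^{-1/5}$, and let $\delta$ be below a small constant. With probability at least $1-7/p$, there is $t\in[0,1]^n$ such that*
$$\big|\,\|g(t)\|_n-\|g\|_n\big|\le Cn^{-1/10}\sup_z|g(z)|\quad\text{for every function }g,\tag{5}$$
*and the errors $\xi_i=\|\widehat\Sigma_i-\Sigma^*(t_i)\|_\infty$ satisfy*
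$$\|\xi\|_n\le C\delta,\qquad d\max_i\xi_i\le C(d\delta+n^{-1/10}).\tag{6}$$

*Proof.* Put $\ell=\log(np)$ and $a_{ij}=(z^j-z^i)/h$. Since $\delta$ is small, $n$ is large and both $h$ and $\ell/(nh)$ are small.

*Design.* Apply Bernstein's inequality to the number of points outside $[h,1-h]$ and, conditionally on $z^i$, to $\sum_jK_{ij}$ and $\sum_ja_{ij}K_{ij}$. Each of these $2n+1$ sums has bounded terms and variance $\mathcal O(nh)$. With probability at least $1-6/p$, all of them lie within $C\sqrt{nh\ell}$ of their means. From now on we condition on such a design.

The count has mean $\mathcal O(nh)$, so $\mathcal O(nh)$ points lie outside $[h,1-h]$. At least one half of each kernel window lies in $[0,1]$, so $\sum_jK_{ij}\asymp nh$. Hence $P_{ij}\le CK_{ij}/(nh)$. The rows of $P$ sum to one, and its column sums are bounded because $K_{ij}=K_{ji}$. Thus
$$\max_{i,j}P_{ij}\le\frac C{nh},\qquad\sum_jP_{ij}^2\le\frac C{nh},\qquad\|P\|_{\rm op}\le C.\tag{7}$$

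Let $\bar z_i=\sum_jP_{ij}z^j$ be the centre of mass of the $i$th row, and set
$$t_i=z^i\ \text{ if }z^i\in[h,1-h],\qquad t_i=\bar z_i\ \text{ otherwise}.$$
Only a fraction $\mathcal O(h)$ of the points move, which gives (5). For $z^i\in[h,1-h]$, the mean of $\sum_ja_{ij}K_{ij}$ is
$$(n-1)h\int aK(a)\{f(z^i+ah)-f(z^i)\}\,da=\mathcal O(nh^2).$$
Since $\bar z_i-z^i=h\sum_ja_{ij}K_{ij}/\sum_jK_{ij}$, we get $|\bar z_i-t_i|\le C(h^2+h\sqrt{\ell/(nh)})\le C\delta$ for every $i$.

*Bias.* By (7), the covariance of $x^j-\widehat m_j$ is, entrywise,
$$(1-2P_{jj})\Sigma^*(z^j)+\sum_kP_{jk}^2\Sigma^*(z^k)=\Sigma^*(z^j)+\mathcal O(1/(nh)).$$
In a Taylor expansion about $\bar z_i$ the linear terms cancel, so $\sum_jP_{ij}\Sigma^*(z^j)=\Sigma^*(\bar z_i)+\mathcal O(h^2)$. Therefore
$$\|E\widehat\Sigma_i-\Sigma^*(t_i)\|_\infty\le C\delta.\tag{8}$$

*Fluctuation.* Write $(x^j_u)_{j\in[n]}=L_u\zeta$, where $\zeta$ is a standard Gaussian vector common to all $u$ and $\|L_u\|_{\rm op}^2\le C_\infty$. Then
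$$\widehat\Sigma_{i,uv}=\zeta^TL_u^T(I-P)^T\operatorname{diag}(P_{i1},\dots,P_{in})(I-P)L_v\,\zeta.$$
By (7), the matrix of this form has spectral norm and squared Frobenius norm at most $C/(nh)$. Diagonalizing its symmetric part gives $\widehat\Sigma_{i,uv}-E\widehat\Sigma_{i,uv}=\sum_k\mu_k(\eta_k^2-1)$. Here the $\eta_k$ are independent standard Gaussians, and both $\max_k|\mu_k|$ and $\sum_k\mu_k^2$ are at most $Cn^{-4/5}$.

Take $\theta=(\log p)/\delta=n^{4/5}\delta$, so that $|\theta\mu_k|\le1/4$ and $\theta^2\sum_k\mu_k^2\le C\log p$. For $|x|\le1/4$ we have $Ee^{x(\eta_k^2-1)}=e^{-x}(1-2x)^{-1/2}\le e^{2x^2}$. With (8), this yields
$$E\exp\big\{\pm\theta\big(\widehat\Sigma_{i,uv}-\Sigma^*_{uv}(t_i)\big)\big\}\le p^C.$$
Summing over entries and signs gives $E\,p^{\xi_i/\delta}\le p^{c_1-1}$ for a constant $c_1$. Put $y_i=\xi_i/\delta-c_1$. By Markov's inequality, with probability at least $1-1/p$,
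$$\frac1n\sum_ip^{y_i}\le1.$$

Since $y^2\le2p^y$ for $y\ge0$, it follows that $\|\xi\|_n\le(c_1+\sqrt2)\delta$. It also follows that $\xi_i\le\delta(c_1+\log n/\log p)$. If $p\ge n^{1/5}$, this is at most $C\delta$. Otherwise $d\le n^{1/5}$, and $d\delta\log n/\log p\le Cn^{-1/5}\log n\le Cn^{-1/10}$. This proves (6). $\square$

The second lemma is deterministic. It adapts the fixed point map of Ravikumar et al. (2011), using a separate radius at each design point.

**Lemma 6.** *Assume A3 and A5. Take any $t\in[0,1]^n$ and any symmetric matrices $\widehat\Sigma_i$. Put $W_i=\widehat\Sigma_i-\Sigma^*(t_i)$ and $r_i=\|W_{i,S}\|_\infty+B\tau$. Suppose that, for some $\varepsilon$ below a small constant,*
$$d\max_ir_i\le\varepsilon,\qquad\|r\|_n\le\varepsilon\,\overline\Omega_{\min},\qquad\big|\,\|U_s(t)\|_n-1\big|\le\varepsilon\ \text{ for all edges }s.\tag{9}$$
*Then there are matrices $\Theta_i\succ0$ whose supports have union $S$, which satisfy the optimality conditions on $S$, and for which*
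$$\big\|\big(\Theta_i^{-1}-\Sigma^*(t_i)\big)_{S^c}-\tau(MU)(t_i)\big\|_\infty\le\|W_{i,S}\|_\infty+C\varepsilon r_i.\tag{10}$$

*Proof.* Write $\Sigma_i,\mathcal I_i,M_i,U_i$ for the values of $\Sigma^*,\mathcal I,M,U$ at $t_i$. Let $\mathcal B$ be the compact convex set of families $(\Delta_i)$ of symmetric matrices supported on $S$ with $\|\Delta_i\|_\infty\le2C_{\mathcal I}r_i$. For $\Delta\in\mathcal B$, put $\Theta_i=\Omega^*(t_i)+\Delta_i$.

Each row of $\Delta_i$ has at most $2d$ nonzero entries, so $\|\Sigma_i\Delta_i\|_{\infty,\infty}\le C\varepsilon\le1/2$. The eigenvalues of $\Sigma_i^{1/2}\Delta_i\Sigma_i^{1/2}$ therefore lie in $[-1/2,1/2]$, and $\Theta_i\succ0$. The identity $\Theta_i^{-1}=\Sigma_i-\Sigma_i\Delta_i\Theta_i^{-1}$ gives $\|\Theta_i^{-1}\|_{\infty,\infty}\le2C_\infty$. Substituting the identity into itself gives
$$\Theta_i^{-1}=\Sigma_i-\Sigma_i\Delta_i\Sigma_i+R_i,\qquad R_i=\Sigma_i\Delta_i\Sigma_i\Delta_i\Theta_i^{-1},\qquad\|R_i\|_\infty\le C\varepsilon r_i.\tag{11}$$

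For an edge $s$, put $\nu_s=\|\Theta_s\|_n/\|\Omega^*_s\|_n$. By (9) and the triangle inequality, $|\nu_s-1|\le C\varepsilon\le1/2$, so no edge vanishes. Let $V_{i,s}=\Theta_{i,s}/\|\Theta_s\|_n$ on edges, and let $V_i$ be zero elsewhere. Then
$$V_{i,s}-U_{i,s}=\nu_s^{-1}\Big\{(1-\nu_s)U_{i,s}+\frac{\Delta_{i,s}}{\|\Omega^*_s\|_n}\Big\}.$$
Since $B\tau\le r_i$ and $\tau\le\|r\|_n\le\varepsilon\overline\Omega_{\min}$, we obtain
$$\tau\|V_i-U_i\|_\infty\le C\varepsilon r_i.\tag{12}$$

Now consider the continuous map on $\mathcal B$ given by
$$\Delta_{i,S}\longmapsto(\mathcal I_{i,SS})^{-1}(R_i-W_i-\tau V_i)_S,\qquad i\in[n].$$
It preserves symmetry, because $\mathcal I_{i,SS}$ commutes with transposition. By (11) and (12), the entries of the $i$th image are at most $C_{\mathcal I}(1+C\varepsilon)r_i\le2C_{\mathcal I}r_i$ in absolute value. So the map sends $\mathcal B$ into itself and has a fixed point.

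At the fixed point, $(\Sigma_i\Delta_i\Sigma_i)_S=(R_i-W_i-\tau V_i)_S$. Thus (11) becomes
$$(\Theta_i^{-1}-\widehat\Sigma_i)_S=\tau V_{i,S},\qquad(\Theta_i^{-1}-\Sigma_i)_{S^c}=M_i(W_i+\tau V_i-R_i)_S+R_{i,S^c}.$$
The first equation is the optimality condition on $S$. The second gives (10), by (11), (12) and $\|M_i\|_{\infty,\infty}\le1$. $\square$

*Proof of Theorem 1.* Condition (4) forces $\delta\le C_0^{-2}$, so we may assume that Lemma 5 applies. Work on its event, and suppose that (4) holds. By (5) and (6), $\|r\|_n\le CB\tau$, and (9) holds with
$$\varepsilon=CB\big(d\tau+\tau/\overline\Omega_{\min}+n^{-1/10}\big)\le C/C_0.$$
Let $(\Theta_i)$ be given by Lemma 6. It is the unique minimizer of (2) among families supported on $S$, and it contains every edge. Hence, by (3),
$$\widehat S=S\quad\Longleftrightarrow\quad\widehat\gamma:=\tau^{-1}\max_{e\in S^c}\|G_e\|_n\le1.$$
For $e\in S^c$, (10) gives $|G_{i,e}-\tau(MU)_e(t_i)|\le2\xi_i+C\varepsilon r_i$. Take quadratic means, and apply (5) to $(MU)_e$, which is bounded by $B$. We get
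$$|\widehat\gamma-\gamma|\le C\big(\delta/\tau+B\varepsilon+Bn^{-1/10}\big)\le C/C_0.$$
For large $C_0$ this is less than $\alpha$, and both assertions follow. $\square$

### A.2 Proof of Proposition 3

We join two vertices by $k$ bundles of paths that are active on disjoint intervals. Assumption A5 sees one bundle at a time, whereas $\gamma$ accumulates all of them. In this section constants do not depend on $k$, and limits are taken as $n\to\infty$ with $k$ fixed.

*The base model.* Let $Z$ be uniform. Fix a nonzero smooth $\phi:\mathbb R\to[0,1]$ supported in $(0,1)$. For $k\ge2$ and $j\in[k]$, put $\phi_j(z)=\phi(k^2z-j+1)$. These functions have disjoint supports, and we write $\psi$ for their sum.

Besides the vertices $1$ and $2$, take $k$ groups of $k^4$ *middle* vertices. All later vertices are isolated. Let $N_j$ be the adjacency matrix of the complete bipartite graph between $\{1,2\}$ and group $j$. For a small absolute constant $\rho>0$, define
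$$\Omega^0=I+T,\qquad T(z)=\rho k^{-4}\sum_j\phi_j(z)N_j,\qquad\Sigma^0=(\Omega^0)^{-1}.$$
Let $S^0$ be the support of $\Omega^0$, and let $S^1=S^0\cup\{(1,2),(2,1)\}$.

We have $\|T(z)\|_{\infty,\infty}=\rho\psi(z)\le\rho$, which gives A3. The entries of $T'$ are $\mathcal O(k^{-2})$, its absolute row sums are $\mathcal O(k^2)$, and the entries of $T''$ are $\mathcal O(1)$. So A4 follows from
$$(\Sigma^0)'=-\Sigma^0T'\Sigma^0,\qquad(\Sigma^0)''=2\Sigma^0T'\Sigma^0T'\Sigma^0-\Sigma^0T''\Sigma^0.$$
For $S=S^0$ or $S=S^1$, Neumann series give, in the row sum norm,
$$(\mathcal I^0_{SS})^{-1}=I+\mathcal O(\rho\psi),\qquad M=-(T\otimes I+I\otimes T)_{S^cS}+\mathcal O(\rho^2\psi^2).\tag{13}$$
For small $\rho$, A5 therefore holds with $\alpha=1/2$ and $C_{\mathcal I}=2$, with room to spare.

The same series express each of $\Sigma^0-I$, $(\mathcal I^0_{SS})^{\pm1}-I$ and $M$ as $\sum_j\sum_{l\ge1}\phi_j^lA_{jl}$, with constant matrices satisfying $\sum_l\|A_{jl}\|_{\infty,\infty}\le C\rho$. Their images under $\mathcal H^n$ thus have row sums at most $C\rho\sum_j\|\phi_j\|_n$, which tends in probability to $C\rho\|\phi\|_{L^2}$. These bounds survive the small perturbations below, which proves the last claim of Remark 4.

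By the law of large numbers, the matrix $U$ of the base model converges uniformly, in probability, to $\overline U=k\|\phi\|_{L^2}^{-1}\sum_j\phi_jN_j$. Take $S=S^0$ in (13). Since $(N_j^2)_{12}=k^4$,
$$y:=(M\overline U)_{12}=-\frac{2\rho k}{\|\phi\|_{L^2}}\,\psi^2\,(1+\mathcal O(\rho)).$$
Fix $\rho$ small. Since $\|\psi^2\|_{L^2}\asymp k^{-1/2}$, we have
$$\|y\|_{L^2}\asymp\sqrt k,\qquad\sup_z|y(z)|\le Ck.\tag{14}$$

*Reducing the dimension.* Let $q=\lceil\log n\rceil$. For large $n$, all vertices after the $q$th are isolated. If $\widehat S=S$, the minimizer is block diagonal, and its leading $q\times q$ block satisfies the optimality conditions for the first $q$ variables. It therefore suffices to prove failure in dimension $q$, with the same $\tau$. The noise level there is $n^{-2/5}\sqrt{\log q}=o(\tau)$.

*Case (a).* Fix $k$ with $\|y\|_{L^2}>2$. For the base model, $\gamma\ge3/2$ with probability tending to one. By continuity, this and A1–A5 remain true if we add a sufficiently small positive constant to each $\phi_j$. Take the resulting model as $\Omega^*$. Then $d$, $B$ and $1/\overline\Omega_{\min}$ are bounded for every design. In dimension $q$, (4) holds for large $n$, and Theorem 1 gives $\operatorname{pr}(\widehat S=S)\to0$.

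*Case (b).* We add an edge between $1$ and $2$ that is cancelled by the shrinkage of the other edges. Let $Y(z)$ equal $y(z)$ at $(1,2)$ and $(2,1)$, and zero elsewhere. Define $\Gamma$, supported on $S^1$, and the true precision matrix by
$$\Gamma_{S^1}=(\mathcal I^0_{S^1S^1})^{-1}Y_{S^1},\qquad\Omega^*=\Omega^0-\tau\Gamma.$$
The matrix $\Gamma$ is a fixed smooth symmetric function on the non-isolated vertices and is zero elsewhere. Hence A1–A5 hold for large $n$ with constants free of $k$.

By (13), $\Gamma_{12}=y(1+\mathcal O(\rho))$, so $S=S^1$. By (14), with probability tending to one, $\overline\Omega_{\min}\ge c\sqrt k\,\tau$ and $B\le Ck$.

Next we bound $\gamma$. A non-edge containing an isolated vertex has a zero row in $\mathcal I_{S^cS}$. Every other non-edge joins two middle vertices. The rows of $\Sigma^*-I=-T\Sigma^0+o(1)$ at middle vertices have absolute sum $\mathcal O(k^{-4})$, so the same is true of the rows of $\mathcal I_{S^cS}$. Thus $\|M\|_{\infty,\infty}\le Ck^{-4}$ and $\gamma\le Ck^{-4}B\le Ck^{-3}$.

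It remains to show that recovery fails. Uniformly in $z$,
$$\Sigma^*_{S^1}=(\Sigma^0+\tau\Sigma^0\Gamma\Sigma^0)_{S^1}+o(\tau)=(\Sigma^0+\tau Y)_{S^1}+o(\tau).$$
Apply Lemma 5 to the true model in dimension $q$. With probability tending to one, it gives
$$\widehat\Sigma_i=\Sigma^0(t_i)+\tau Y(t_i)\quad\text{on }S^1,\tag{15}$$
up to errors whose largest entries are $o(\tau)$ in quadratic mean and $o(1)$ uniformly in $i$.

Now apply Lemma 6 to these $\widehat\Sigma_i$, with $\Omega^0$ and $S^0$ in place of $\Omega^*$ and $S$. Condition (9) holds with $\varepsilon=o(1)$. Since $Y$ vanishes on $S^0$, (10) gives
$$(\Theta_i^{-1})_{12}=\Sigma^0_{12}(t_i)+\tau y(t_i)$$
up to an error of quadratic mean $o_P(\tau)$. Comparing with (15), we find $\|G_{12}\|_n=o_P(\tau)$. With probability tending to one, $(\Theta_i)$ therefore satisfies the optimality conditions on all of $S^1$. It is then the unique minimizer among families supported on $S^1$, and its $(1,2)$ entries vanish. Hence $\widehat S\ne S^1$.

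These conclusions hold for every fixed $k$. Letting $k\to\infty$ sufficiently slowly with $n$ proves (b). $\square$
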